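# The Convergence Theorem of FLASH: A Counterexample and a Short Proof of a Corrected Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

FLASH (Panchal et al., 2023) is an adaptive federated optimizer designed for concept drift. Its main theorem asserts an $\mathcal O(1/\sqrt R)$ bound on the squared gradient norm after $R$ rounds. We show that the theorem is false as stated: under its hypotheses, FLASH can remain forever at a non-stationary point of a convex, noiseless, one-dimensional problem. We then give a short, self-contained proof of a corrected theorem. For large $R$, the asserted bound holds once the client learning rate is lowered and the server learning rate is raised by the same factor, of order $R^{1/4}$. This order cannot be reduced. The proof treats FLASH as SGD with a small relative error. It covers momentum, client sampling and the data-dependent weight $\beta_3$, which the original argument leaves out.

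## 1. Introduction

In federated learning, clients improve a shared model on their own data and a server combines their updates. Adaptive servers such as FEDADAM and FEDYOGI (Reddi et al., 2021) divide the combined update by $\sqrt v+\tau$, where $v$ estimates its second moment. FLASH divides by $\sqrt v-d+\tau$, where $d$ grows when the data distribution changes.

**Problem.** Write $f$ for the global loss, $w_r$ for the model after round $r$, $E$ for the maximum number of local steps and $n$ for the number of clients per round. The constants $L$, $G$, $\sigma_\ell$, $\sigma_g$ bound smoothness, gradients, noise and heterogeneity (Appendix A.1). Theorem 4.2 of Panchal et al. (2023), restated there as Theorem C.12, is the following.

> **Published claim.** Suppose the losses are convex and satisfy Assumptions A.1–A.3, and that
> $$\eta_\ell\le\min\Big\{\Big(\frac{n}{30L^2E}\Big)^{1/2},\ \frac{\tau}{6(B^2-1)[G(\beta_2+\sqrt{\beta_2})+L\eta_g]}\Big\},\tag{1}$$
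> where $B\ge1$ is a gradient dissimilarity constant. For $\eta_\ell=\Theta(1/(L\sqrt E))$, $\eta_g=\Theta(1/\sqrt R)$ and $\tau=G/L$,
> $$\min_{0\le r\le R}\mathbb E\|\nabla f(w_r)\|^2\le\mathcal O\Big(\frac{f(w_0)-\mathbb Ef(w_R)}{\sqrt{ER}}+\frac{G(\sigma_\ell^2+6E\sigma_g^2)}{\sqrt{ERn}}+\frac{6L\sigma_\ell^2}{RG^2n}+\frac{6L}R\Big).\tag{2}$$

This claim is false, so it cannot be proved at its stated strength. The client learning rate $\eta_\ell$ does not decrease with $R$, and neither does the bias caused by local training. The gap is visible in the published proof. Its inequality (96) contains a term of order $\eta_\ell^2L^2E(\sigma_\ell^2+6E\sigma_g^2)/n$, which is independent of $R$ and is missing from its conclusion (97).

**Proposed Approach.** We keep the algorithm, $\tau$ and the product $\eta_g\eta_\ell$, and change how that product is split. When $\eta_\ell$ is small, the denominator of FLASH is close to the constant $\tau$ on every sample path. Adaptivity and client drift then become small relative errors in one SGD step, and a single descent inequality absorbs both.

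This paper contributes:

- A counterexample to the published claim, for every $E\ge2$ and all server hyperparameters (Theorem 1).
- A short proof of an explicit bound for FLASH, valid without convexity and for any stopping rule (Theorem 2).
- The bound (2) for rebalanced learning rates, and the sharp extra term needed at the published ones (Corollary 3).

## 2. Related Work

**Bias of Local Training.** It is known that local steps of constant size move the fixed points of federated methods (Charles and Konečný, 2020; Pathak and Wainwright, 2020). M. Wang (2026) determines the worst-case displacement for quadratics. Reddi et al. (2021) remark that it is the client rate, and not the server rate, that must decay. J. Wang et al. (2020) identify a further bias caused by unequal step counts. Theorem 1 uses the known fixed-point mechanism. Its construction is fitted to the hypotheses of FLASH, with bounded gradients, early stopping and a whole interval of bad starting points.

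**Analyses of Adaptive Servers.** The closest work is Reddi et al. (2021), whose proof Panchal et al. follow. We know of no other convergence proof for FLASH. Both papers take $\beta_1=0$. Following Zaheer et al. (2018), they replace the denominator by one from the previous round and estimate the difference. For FLASH this takes forty numbered displays, in addition to an imported drift lemma and a second-moment lemma. Y. Wang et al. (2022) allow momentum by making the second-moment estimate non-decreasing. Z. Wang et al. (2026) analyze a different method with a scalar step size. Our proof needs neither a lagged denominator nor monotonicity.

**Borrowed Techniques.** The descent argument is that of Ghadimi and Lan (2013), in the form for biased gradients studied by Ajalloeian and Stich (2020). Momentum is removed by the standard auxiliary sequence (Ghadimi et al., 2015; Yang et al., 2016). Two-sided bounds on adaptive denominators are common (e.g., Tong et al., 2020), and Choi et al. (2019) note that Adam with a large stabilizing constant approximates momentum SGD. Lemma A.4 is a version of the drift bounds of Karimireddy et al. (2020) and Reddi et al. (2021). The simplification comes from comparing the denominator with $\tau$ itself and measuring every error in one norm.

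## 3. Methodology

There are $N$ clients with fixed losses $F_c:\mathbb R^J\to\mathbb R$, and $f=\frac1N\sum_cF_c$. Round $r$ uses a fresh, uniformly random set $\mathcal C_r$ of $n$ clients. The published analysis treats $n=N$. We recall the two halves of FLASH and explain how each is handled.

### 3.1. Client-side Training

Client $c\in\mathcal C_r$ starts at $y_{c,0}=w_{r-1}$ and takes stochastic gradient steps
$$y_{c,e+1}=y_{c,e}-\eta_\ell\,g_{c,e}.$$
It returns $y_{c,e_c}$. Here $e_c$ is the first $e\in\{1,\dots,E\}$ at which its validation loss, a sum over its validation set, falls by less than $\gamma/e$. If there is no such step, $e_c=E$.

The published pseudocode consults this loss before computing it, so we follow the accompanying prose. Only Corollary 3(b) depends on this reading.

We show that the normalized average update equals the gradient of $f$, plus centered noise, plus a bias. The drift part of this bias is bounded by a small multiple of the gradient, the noise and itself, so no recursion over local steps is needed.

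### 3.2. Server-side Optimization

Let $m_0=v_0=d_0=0$ and $\beta_1,\beta_2\in[0,1)$. With all operations taken coordinatewise, the server computes
$$
\begin{aligned}
\Delta_r&=\tfrac1n\textstyle\sum_{c\in\mathcal C_r}(y_{c,e_c}-w_{r-1}),& m_r&=\beta_1m_{r-1}+(1-\beta_1)\Delta_r,\\
v_r&=\beta_2v_{r-1}+(1-\beta_2)\Delta_r^2,& \beta_{3,r}&=\frac{v_{r-1}}{|\Delta_r^2-v_r|+v_{r-1}},\\
d_r&=\beta_{3,r}d_{r-1}+(1-\beta_{3,r})(\Delta_r^2-v_r),& H_r&=\sqrt{v_r}-d_r+\tau,
\end{aligned}
$$
and sets $w_r=w_{r-1}+\eta_g m_r/H_r$. If $\beta_{3,r}$ is $0/0$, it may take any value in $[0,1]$.

Both $v_r$ and $d_r$ are convex combinations of quantities of size at most $(\eta_\ell EG)^2$. The convergence proof uses nothing else about them.

## 4. Analysis of FLASH

We first refute the published claim and then state what replaces it. Appendix A contains the assumptions and all proofs.

**Theorem 1 (Non-convergence at a Fixed Client Learning Rate).** *Let $E\ge2$, let $n$ be even, and let $L,G,\eta_\ell>0$ and $\gamma\ge0$. There are $N=n$ convex losses on $\mathbb R$ and an interval $I$ of positive length with the following properties. Assumptions A.1–A.3 hold with $\sigma_\ell=0$ and $\sigma_g=G$, and $f$ has a minimizer. For all $\eta_g,\tau>0$, all $\beta_1,\beta_2$, all $w_0\in I$ and all $r$,*
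$$w_r=w_0\qquad\text{and}\qquad f'(w_r)\ge\frac G{24}\min\{1,\eta_\ell LE\}.$$

**Discussion.** Take $\eta_\ell=a/(L\sqrt E)$ for any constant $0<a\le\sqrt{n/30}$, so that the first bound in (1) holds. The constant $B$ is defined by the condition $\frac1n\sum_c\|\nabla F_c\|^2\le G^2+B^2\|\nabla f\|^2$. Here every $B\ge1$ is admissible, and the second bound in (1) holds when $B$ is close to $1$.

All hypotheses of the published claim are therefore met. The left side of (2) is a positive constant, while the right side tends to zero as $R\to\infty$. So (2) fails even if its hidden constant depends on everything except $R$. For example, $n=E=2$, $L=G=1$ and $\eta_\ell=1/10$ give $f'(w_r)=1/80$ in every round.

Random initialization does not help. Given any distribution of $w_0$ with finite mean, translate the example so that $I$ has positive probability. The left side of (2) stays bounded away from zero, and the numerator on the right is at most $\mathbb Ef(w_0)-\min f$.

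For the positive result, define
$$\rho=\eta_\ell EG,\qquad \alpha=\frac{\eta_g\eta_\ell E}{\tau},\qquad \epsilon=\eta_\ell EL+\frac{\rho+\rho^2}{\tau},\qquad \sigma^2=\frac{\sigma_\ell^2}E+\sigma_g^2 .$$
Let $\omega_r$ be the fraction of the $nE$ local steps that are skipped in round $r$, and let $\omega^2=\frac1R\sum_{r=1}^R\mathbb E\,\omega_r^2$.

**Theorem 2 (Corrected Bound for FLASH).** *Let Assumptions A.1–A.3 hold, and suppose that $\epsilon\le1/5$ and $L\alpha\le(1-\beta_1)/20$. Under any stopping rule, every $H_r$ is positive and*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(w_r)\|^2\le\frac{4\,(f(w_0)-\mathbb Ef(w_R))}{\alpha R}+\frac{12L\alpha\sigma^2}{(1-\beta_1)n}+\frac{4\beta_1JG^2}{(1-\beta_1)R}+8\big(\epsilon\sigma+\sqrt JG\omega\big)^2.\tag{3}$$
*If $n=N$, then $\sigma^2$ may be replaced by $\sigma_\ell^2/E$ in the second term.*

**Discussion.** The first two terms are the usual bound for SGD with step size $\alpha$, and the third comes from momentum. The last is a squared bias, which the server learning rate cannot reduce.

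Suppose that $n=N$ and no steps are skipped. Take the rates of Reddi et al. (2021), namely $\eta_\ell=1/(LE\sqrt R)$, $\eta_g=\sqrt{nE}$ and $\tau=G/L$. For large $R$ and $f$ bounded below, (3) is $\mathcal O(1/\sqrt{nER}+1/R)$. In this sense FLASH does match the rate of FEDADAM and FEDYOGI, as Panchal et al. intended.

Some restriction on $\rho^2/\tau$ is needed for the algorithm to be defined. Take $N=E=1$, $|f'(w_0)|=G$, $\eta_\ell=a/L$, $\tau=G/L$ and $\beta_2>0$. Then $H_1=\tau(1+a\sqrt{1-\beta_2}-\beta_2a^2\tau)$, which is zero for a suitable value of $G/L$.

**Corollary 3 (Recovering the Published Bound).** *Let Assumptions A.1–A.3 hold and put $S=\sigma_\ell^2+E\sigma_g^2$. For $a,\theta>0$, set*
$$\tau=\frac GL,\qquad\eta_\ell=\frac a{L\sqrt E},\qquad\eta_g=\frac{\theta}{a\sqrt R},$$
*and suppose that*
$$a\sqrt E\le\min\Big\{\frac1{15},\frac LG\Big\},\qquad R\ge E\Big(\frac{20L\theta}{(1-\beta_1)G}\Big)^2.\tag{4}$$

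*(a) If every client takes $E$ steps, as the published proof assumes, then*
$$\min_{0\le r\le R}\mathbb E\|\nabla f(w_r)\|^2\le\frac{4G}\theta\,\frac{f(w_0)-\mathbb Ef(w_R)}{\sqrt{ER}}+\frac{12L\theta}{(1-\beta_1)G}\,\frac S{n\sqrt{ER}}+\frac{4\beta_1JG^2}{(1-\beta_1)R}+72a^2S.\tag{5}$$

*(b) Suppose instead that clients stop early with threshold $\gamma>0$, using validation sets of at most $V$ points. If $\eta_\ell VJG^2<\gamma$, then (5) holds with its first term multiplied by $E$.*

*(c) Let $a\le(n^2ER)^{-1/4}$. There are $\theta,c_0>0$, depending only on $L$, $G$, $\beta_1$ and $\beta_1J$, such that $R\ge c_0E$ implies (4), and (2) then holds. Its constant is $4G/\theta$ in case (a) and $4GE/\theta$ in case (b).*

**Discussion.** The published learning rates correspond to a constant $a$. In the range (4), the bound (2) then needs one extra term, $72a^2S$. This term is sharp up to an absolute constant, since Theorem 1 gives the lower bound $a^2S/576$. By the same theorem, when $E\ge2$ steps are taken, (2) can hold uniformly over problems only if $\eta_\ell=\mathcal O(R^{-1/4})$. Part (c) shows that this order suffices.

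Part (c) also gives the variant of (2) in Theorem C.12 of Panchal et al., which has $n$ in place of $\sqrt n$. When $\beta_1=0$, as in their proof, the constants do not depend on the dimension.

With the rates in (c), the hypothesis of (b) holds for all large $R$, so the corollary covers FLASH with its stopping test active. However, the test then stops every client after one step. This is the source of the factor $E$.

## 5. Conclusion

The published convergence theorem of FLASH is false at its stated learning rates. Its bound holds for large $R$ after the rates are rebalanced, and follows from viewing FLASH as perturbed SGD. These results concern a fixed objective and a regime in which $d_r$ is small compared with $\tau$. They do not bear on the experiments of Panchal et al., and they leave open whether $d_r$ provably speeds up recovery after a drift.

## A. Analysis of FLASH: Assumptions and Proofs

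### A.1. Assumptions

These are Assumptions C.1, C.3 and C.4 of Panchal et al., together with their unbiased gradient oracle. Variances are summed over coordinates. Their convexity assumption C.2 holds in Theorem 1 with $\mu=0$ and is not needed elsewhere. We treat $w_0$ as fixed; if it is random, condition on it.

**Assumption A.1 (Smoothness).** Each $\nabla F_c$ is $L$-Lipschitz.

**Assumption A.2 (Noise and Heterogeneity).** Each local step uses a fresh independent sample. Given everything before it, $g_{c,e}$ has mean $\nabla F_c(y_{c,e})$ and variance at most $\sigma_\ell^2$. For all $w$, $\frac1N\sum_c\|\nabla F_c(w)-\nabla f(w)\|^2\le\sigma_g^2$.

**Assumption A.3 (Bounded Gradients).** For every data point, each coordinate of the loss gradient lies in $[-G,G]$. In particular, all losses are $\sqrt JG$-Lipschitz.

### A.2. Proof of Theorem 1

*Construction.* Let $h=\min\{1,\eta_\ell L\}$. For $0\le e<E$ put $s_e=G(1-h/2)^e$, and let $\bar s$ be the mean of these $E$ numbers. Define
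$$x_0=0,\qquad x_{e+1}=x_e-\eta_\ell s_e,\qquad I_e=\big[x_e,\ x_e+\eta_\ell s_{E-1}/2\big].$$
Let $F_1'$ equal $s_e$ on $I_e$, interpolate linearly between consecutive intervals, and remain constant beyond the outermost ones. Let $F_2(w)=-\bar sw$. Half of the clients have loss $F_1$ and half have loss $F_2$. All data points of a client have the same loss, so gradients are exact.

*Assumptions.* The gap between $I_{e+1}$ and $I_e$ has length at least $\eta_\ell s_e/2$. Across it, $F_1'$ rises by $hs_e/2\le L\eta_\ell s_e/2$. Thus both losses are convex and $L$-smooth. Also $s_{E-1}\le|F_c'|\le G$ and $|F_c'-f'|\le G$ everywhere. The derivative $f'=(F_1'-\bar s)/2$ is negative on $I_{E-1}$ and positive on $I_0$, so $f$ has a minimizer.

*No client stops early.* Each $F_c'$ has constant sign, so every local step lowers $F_c$ by at least $\eta_\ell s_{E-1}^2$. Give each client $V\ge1$ validation points, where $V\eta_\ell s_{E-1}^2\ge\gamma$. Then all $E$ steps are taken. (For large $G$, one point suffices, so averaging the validation loss would not rescue the claim.)

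*The server never moves.* Let $w_0\in I:=I_0$. A client with loss $F_1$ is at $w_0+x_e\in I_e$ after $e<E$ steps, and it ends at $w_0-\eta_\ell E\bar s$. A client with loss $F_2$ ends at $w_0+\eta_\ell E\bar s$. Hence $\Delta_1=m_1=v_1=d_1=0$, $H_1=\tau$ and $w_1=w_0$. Every later round is identical.

*The gradient is not small.* By concavity, $1-\exp(-x/2)\ge\frac13\min\{1,x\}$ for $x\ge0$. Therefore
$$1-(1-h/2)^e\ge\tfrac13\min\{1,eh\}\ge\frac e{3E}\min\{1,Eh\}.$$
The mean of $e/E$ over $0\le e<E$ is at least $1/4$, and $\min\{1,Eh\}=\min\{1,\eta_\ell LE\}$. So $f'(w_0)=(G-\bar s)/2\ge\frac G{24}\min\{1,\eta_\ell LE\}$. ∎

### A.3. Proof of Theorem 2

For random vectors $Z_1,\dots,Z_R$, write
$$\|Z\|_\star=\Big(\frac1R\sum_{r=1}^R\mathbb E\|Z_r\|^2\Big)^{1/2}.$$
If $Z$ also has a client index, average over $c\in\mathcal C_r$ inside the expectation. This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. Replacing vectors by their mean over $\mathcal C_r$ does not increase it. All norms below are finite by Assumption A.3.

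Put $\lambda=\eta_\ell EL$ and $\delta=(\rho+\rho^2)/\tau$, so that $\epsilon=\lambda+\delta$. Define
$$\nabla_r=\nabla f(w_{r-1}),\qquad A=\|\nabla\|_\star,\qquad W=\sqrt JG\omega,\qquad u_r=-\frac{\Delta_r}{\eta_\ell E},\qquad M_r=-\frac{m_r}{\eta_\ell E}.$$
The left side of (3) is $A^2$.

**Lemma A.4 (Client Side).** *We have $u_r=\nabla_r+\xi_r+b_r$, where $\xi_r$ has mean zero given the earlier rounds. For some $D\ge0$,*
$$\|\xi\|_\star\le\sigma/\sqrt n,\qquad\|b\|_\star\le D+W,\qquad D\le\lambda(A+\sigma+D).$$

*Proof.* For the analysis, continue every local trajectory to $E$ steps. Write $g_{c,e}=\nabla_r+q_c+\zeta_{c,e}+t_{c,e}$, where
$$q_c=\nabla F_c(w_{r-1})-\nabla_r,\qquad\zeta_{c,e}=g_{c,e}-\nabla F_c(y_{c,e}),\qquad t_{c,e}=\nabla F_c(y_{c,e})-\nabla F_c(w_{r-1}).$$
The decomposition of $u_r$ holds with
$$\xi_r=\frac1{nE}\sum_{c\in\mathcal C_r}\sum_{e<E}(q_c+\zeta_{c,e}),\qquad b_r=\frac1{nE}\sum_{c\in\mathcal C_r}\Big(\sum_{e<E}t_{c,e}-\sum_{e_c\le e<E}g_{c,e}\Big).$$

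Given the earlier rounds and $\mathcal C_r$, the $q_c$ are fixed, and the $\zeta_{c,e}$ are centered and pairwise orthogonal. The $q_c$ sum to zero over all $N$ clients. Their sample mean is therefore centered, and two distinct sampled $q_c$ have non-positive expected inner product. So $\xi_r$ is centered and
$$\|\xi\|_\star^2\le\frac{\sigma_g^2}n+\frac{\sigma_\ell^2}{nE}=\frac{\sigma^2}n,\qquad\Big\|\sum_{k<e}(q_c+\zeta_{c,k})\Big\|_\star^2\le e^2\sigma_g^2+e\sigma_\ell^2\le E^2\sigma^2.$$

Let $D=\max_{e<E}\|t_{c,e}\|_\star$. The skipped steps contribute at most $\sqrt JG\omega_r$ to $\|b_r\|$, so $\|b\|_\star\le D+W$. Finally, smoothness gives
$$\|t_{c,e}\|_\star\le L\eta_\ell\Big\|\sum_{k<e}g_{c,k}\Big\|_\star\le L\eta_\ell(EA+E\sigma+ED).\qquad∎$$

**Lemma A.5 (Server Side).** *Suppose $\delta<1$. Then every $H_r$ is positive. Put $\kappa=\beta_1/(1-\beta_1)$, $z_r=w_r-\alpha\kappa M_r$ and $p_r=(\tau/H_r-1)M_r$. Then*
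$$z_r=z_{r-1}-\alpha(u_r+p_r),\qquad\|(M_{r-1})_r\|_\star\le\|u\|_\star,\qquad\|p\|_\star\le\delta\big(\|u\|_\star+\|p\|_\star\big).$$

*Proof.* In each coordinate $|\Delta_r|\le\rho$. Taking convex combinations gives $0\le v_r\le\rho^2$. Hence $|\Delta_r^2-v_r|\le\rho^2$, and so $|d_r|\le\rho^2$. It follows that $|H_r-\tau|\le\delta\tau$. Thus $H_r>0$ and $|\tau/H_r-1|\le\delta/(1-\delta)$.

The model update is $w_r=w_{r-1}-\alpha(M_r+p_r)$. The momentum update rearranges to $M_r+\kappa(M_r-M_{r-1})=u_r$. Together they give the recursion for $z_r$.

Since $M_0=0$, we have $\|(M_{r-1})_r\|_\star\le\|M\|_\star$. Therefore $\|M\|_\star\le\beta_1\|M\|_\star+(1-\beta_1)\|u\|_\star$, which means $\|M\|_\star\le\|u\|_\star$. Consequently $(1-\delta)\|p\|_\star\le\delta\|u\|_\star$. ∎

*Proof of Theorem 2.*

**Bounding the error.** Put
$$X=D+W+\|p\|_\star,\qquad U=A+\sigma/\sqrt n+X,\qquad Y=\epsilon\sigma+W.$$
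Lemma A.4 gives $\|b+p\|_\star\le X$ and $\|u\|_\star+\|p\|_\star\le U$. Adding the bounds on $D$ and $\|p\|_\star$ from the two lemmas gives $X\le\epsilon(A+\sigma+X)+W$. Since $\epsilon\le1/5$,
$$X\le\tfrac14A+\tfrac54Y.\tag{6}$$

**Descent.** The function $f$ is $L$-smooth, and $\|\nabla f(z_{r-1})-\nabla_r\|\le L\alpha\kappa\|M_{r-1}\|$. Hence
$$f(z_r)\le f(z_{r-1})-\alpha\langle\nabla_r,u_r+p_r\rangle+L\alpha^2\Big(\kappa\|M_{r-1}\|\,\|u_r+p_r\|+\tfrac12\|u_r+p_r\|^2\Big).$$
Substitute $u_r=\nabla_r+\xi_r+b_r$ in the inner product and take expectations, which removes $\xi_r$. Sum over $r$, divide by $\alpha R$ and apply Cauchy–Schwarz. As $\kappa+\frac12\le1/(1-\beta_1)$, we obtain
$$A^2\le\Phi+AX+\nu U^2,\qquad\text{where}\quad\Phi=\frac{f(z_0)-\mathbb Ef(z_R)}{\alpha R},\quad\nu=\frac{L\alpha}{1-\beta_1}\le\frac1{20}.\tag{7}$$

**Absorbing the error.** By (6),
$$AX\le\tfrac12A^2+\tfrac{25}{16}Y^2,\qquad U^2\le\Big(\tfrac54A+\frac\sigma{\sqrt n}+\tfrac54Y\Big)^2\le5A^2+\frac{3\sigma^2}n+5Y^2.$$
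Inserting these in (7) and rearranging gives
$$A^2\le4\Phi+\frac{12\nu\sigma^2}n+8Y^2.$$
Finally, $z_0=w_0$ and $\|M_R\|\le\sqrt JG$. The Lipschitz bound on $f$ then gives $f(z_R)\ge f(w_R)-\alpha\kappa JG^2$, which proves (3).

If $n=N$, the $q_c$ cancel in $\xi_r$. We may then replace $\sigma/\sqrt n$ by $\sigma_\ell/\sqrt{nE}$ in $U$, which proves the last assertion. ∎

### A.4. Proof of Corollary 3

(a) Here $\alpha=(\theta/G)\sqrt{E/R}$, $\lambda=a\sqrt E$ and $\rho=\lambda\tau$. By (4),
$$\epsilon=2\lambda+\lambda^2G/L\le3\lambda\le\tfrac15,\qquad L\alpha\le\frac{1-\beta_1}{20}.$$
Substituting $\omega=0$ and $\sigma^2=S/E$ in (3) gives (5).

(b) A local step has length at most $\eta_\ell\sqrt JG$, so it changes the validation loss by at most $\eta_\ell VJG^2<\gamma$. Every client therefore stops after its first step, and the run coincides with FLASH for $E=1$.

Apply Theorem 2 to that run, for which $\omega=0$. Compared with part (a), its parameters satisfy $\alpha'=\alpha/E$, $\epsilon'\le\epsilon/E$ and $\sigma'^2\le E\sigma^2$. The first term of (3) is multiplied by $E$, and no other term increases.

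(c) The choice of $a$ gives $72a^2S\le72S/(n\sqrt{ER})$. Choose $\theta$ small enough that
$$\frac{4G}\theta\ge\max\Big\{\frac{12L\theta}{(1-\beta_1)G^2}+\frac{72}G,\ \frac{2\beta_1JG^2}{3(1-\beta_1)L}\Big\}.$$
Since $a\sqrt E\le(E/R)^{1/4}$, condition (4) holds whenever $R\ge c_0E$, where
$$c_0=\max\Big\{15^4,\ \Big(\frac GL\Big)^4,\ \Big(\frac{20L\theta}{(1-\beta_1)G}\Big)^2\Big\}.$$
The first term of (5) is exactly $4G/\theta$ times the first term of (2), whatever its sign. The remaining terms of (5) total at most $4G/\theta$ times the remaining terms of (2), even with $n$ in place of $\sqrt n$. Those terms are non-negative, so the constant $4GE/\theta$ works in case (b). ∎
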